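# Counterfactual Explanation of Shapley Value under Submodular Utilities: The Approximation Threshold Is the Inverse Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation of the Shapley value is a smallest set of data entries whose transfer from one data owner to another reverses the order of their Shapley values. Si and Pei introduced this problem, showed that it is NP-hard, and proposed a greedy heuristic. We determine how well it can be approximated when the utility is monotone and submodular. The answer depends on the *margin* of a transfer, which is the recipient's final lead divided by the Shapley value that the two owners would have if merged.

Fix $0<\gamma<1$, and suppose that some transfer of $k$ entries has margin at least $\gamma$. For every fixed $\rho<1/\gamma$, finding any reversing transfer of at most $\rho k$ entries takes exponentially many utility evaluations, even with two owners. Under the Small Set Expansion Hypothesis, it is NP-hard for explicit coverage utilities. For every fixed $\rho>1/\gamma$, a randomized polynomial-time algorithm finds such a transfer for any number of owners. With two owners, a deterministic version returns at most $k/\gamma+3/2$ entries. Two examples show that the earlier heuristic has a linear ratio in this setting, and that submodularity cannot be weakened to subadditivity.

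## 1 Introduction

When several parties pool their data for a common task, they form a **data coalition** and must agree on how to share the proceeds. **Data valuation** settles this by scoring each party's contribution, often with the Shapley value [2, 3]. A score alone, however, does not tell an owner why a competitor is paid more.

Si and Pei [1] answer that question with a **counterfactual explanation**: a smallest part of the leading owner's data that would put the trailing owner ahead if it changed hands. They show that the problem is NP-hard and develop SV-Exp, a heuristic that moves one entry at a time. The size of an explanation carries much of its meaning, since a small one indicates that the lead rests on a few entries. This raises a question: **how small an explanation can an efficient method guarantee?**

For example, suppose that Ada and Ben are the only owners and that Ada earns more. Some unknown 100 entries of Ada's would, if transferred, give Ben 60% of the total and leave Ada 40%. We call Ben's resulting lead of $1/5$ the **margin** of the transfer. If the utility is monotone and has diminishing returns, our method finds at most 501 entries that put Ben ahead. At this margin, replacing the factor 5 by 4.99 requires exponentially many utility evaluations.

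Diminishing returns, or **submodularity**, is a standard model of redundancy in data. It holds for coverage and for the facility-location objectives used to select training data [4]. We show that for monotone submodular utilities, the approximation threshold at each fixed margin $0<\gamma<1$ is exactly $1/\gamma$. Here the benchmark transfer must have margin $\gamma$, while the returned transfer only has to reverse the order.

We first prove that a smaller ratio needs exponentially many queries (Corollary 1). Under the Small Set Expansion Hypothesis, a smaller ratio is also NP-hard for coverage utilities (Theorem 2). We then match these bounds (Theorem 3 and Corollary 2). A transfer both weakens the giver and strengthens the recipient, and our lower bounds use only the first effect. The main point of the upper bound is that handling both effects costs no more. We know of no earlier published approximation guarantee for this problem.

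Section 2 sets up the problem and proves the lower bounds. Section 3 gives the matching method, and Section 4 works through two constructed cases. Sections 5 and 6 cover related work and limitations, and Section 7 concludes.

## 2 Problem Formulation and Lower Bounds

Let $\mathbb O$ be a set of $n\ge2$ data owners, each holding a subset of a finite set $\mathbb D$ of entries. Datasets may overlap, and we use one symbol for an owner and its dataset. A coalition $\mathcal S\subseteq\mathbb O$ has value $U(D_{\mathcal S})$, where $D_{\mathcal S}$ is the union of its datasets. The **utility** $U$ is monotone, with $U(\emptyset)=0$. Except in Section 4.2, it is also **submodular**:
$$U(X)+U(Y)\ge U(X\cup Y)+U(X\cap Y)\qquad\text{for all }X,Y\subseteq\mathbb D.$$
A **query** returns $U(X)$ for any chosen $X\subseteq\mathbb D$.

Fix owners $A$ and $B$ whose Shapley values satisfy $\psi(A)>\psi(B)$, and let $m=|A|$. For $X\subseteq A\cup B$, define
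$$F(X)=\sum_{\mathcal S\subseteq\mathbb O\setminus\{A,B\}}\frac{U(D_{\mathcal S}\cup X)-U(D_{\mathcal S})}{(n-1)\binom{n-2}{|\mathcal S|}}.\tag{1}$$
This is the Shapley value of a single owner who holds $X$ and replaces both $A$ and $B$. The weights in (1) sum to one. The function $F$ is monotone and submodular, and $F(\emptyset)=0$. With two owners, $F=U$.

Suppose that $\Delta\subseteq A$ is transferred to $B$. By the differential Shapley formula [1, Theorem 2], the new Shapley value of $B$ minus that of $A$ is
$$g(\Delta)=F(B\cup\Delta)-F(A\setminus\Delta).$$
We call $\Delta$ a **counterfactual** if $g(\Delta)>0$. The problem of [1] asks for a counterfactual of minimum size, and we denote this size by $\mathrm{OPT}$.

Let $T=F(A\cup B)$, which is positive because $F(A)>F(B)$. The **margin** of $\Delta$ is $g(\Delta)/T$. For $0<\gamma\le1$, let $\mathrm{OPT}_\gamma$ be the minimum size of a transfer with margin at least $\gamma$. It exists because $\Delta=A$ has margin 1.

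A **$\rho$-approximation at margin $\gamma$** is an algorithm that, with probability at least $2/3$, returns a counterfactual of size at most $\rho\cdot\mathrm{OPT}_\gamma$. Whenever some minimum counterfactual has margin at least $\gamma$, this is an approximation of $\mathrm{OPT}$ in the usual sense.

Both lower bounds use the following construction. It lets $B$ overtake $A$ cheaply only by removing something that the rest of $A$ cannot replace.

**Lemma 1 (Embedding).** *Let $|V|=N$ and $\delta>0$. Let $f:2^V\to[0,1]$ be monotone and submodular, with $f(\emptyset)=0$ and $f(V)\ge1-\delta$. Take a set $Z$ of $4N$ new entries and one further entry $y$. Define two owners $A=V\cup Z$ and $B=\{y\}$, with utility*
$$U(X)=\max\{f(X\cap V),\ \mathbf 1[y\in X]\}+2\delta\,\frac{|X\cap Z|}{|Z|}.$$
*Then $U$ is monotone and submodular, $\psi(A)>\psi(B)$, and the following hold.*

*(a) Every $R\subseteq V$ has margin $(1-f(V\setminus R)-2\delta)/(1+2\delta)$.*

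*(b) Every counterfactual $\Delta$ with $|\Delta|\le N$ satisfies $f(V\setminus\Delta)<1-\delta$.*

*Proof.* In the first term of $U$, the marginal value of $y$ is $1-f(X\cap V)$. The marginal value of an entry of $V$ is its marginal value under $f$ when $y\notin X$, and zero otherwise. These values are nonnegative and do not increase with $X$. The second term is additive, so $U$ is monotone and submodular.

We have $T=1+2\delta$ and
$$g(\Delta)=1-f(V\setminus\Delta)-2\delta+\delta\,|\Delta\cap Z|/N.$$
This gives $g(\emptyset)\le-\delta$, as well as (a) and (b). ∎

Our first bound needs no complexity assumption. It applies Lemma 1 to a pair of functions of the type used by Svitkina and Fleischer [5].

**Theorem 1 (Query Complexity).** *Let $0<\varepsilon<1/3$. Let $1\le k\le N$ be integers such that $\varepsilon N$ is an integer, and put $\gamma=(1-3\varepsilon)k/N$. There is a distribution on two-owner instances with monotone submodular utility, $m=5N$ and $\mathrm{OPT}_\gamma\le k$, on which any algorithm making at most $q$ queries returns a counterfactual of size at most $(1-\varepsilon)N$ with probability at most $(q+1)e^{-\varepsilon^3k/2}$.*

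*Proof.* Put $p=k/N$, $r=\varepsilon N$, $c=r-(1-\varepsilon)pr$ and $\delta=\varepsilon p/2$. For a uniformly random $k$-element set $R\subseteq V$, define
$$f_0(X)=\frac{\min\{r,|X|\}}r,\qquad f_R(X)=\frac{\min\{r,\ |X\cap R|+\min\{c,|X\setminus R|\}\}}r.$$
Sums of monotone submodular functions are monotone and submodular, and so are their truncations at a constant. Hence $f_0$ and $f_R$ have both properties. Since $k+c\ge r$ and $N\ge r$, both equal 1 on $V$.

Apply Lemma 1 to $f_R$. As $f_R(V\setminus R)\le c/r=1-(1-\varepsilon)p$, the margin of $R$ is at least
$$\frac{(1-2\varepsilon)p}{1+\varepsilon p}\ge(1-3\varepsilon)p=\gamma.$$

Now fix $X\subseteq V$. If $f_R(X)\ne f_0(X)$, then both $|X\cap R|<r-c$ and $|X\setminus R|>c$. Independently of $R$, choose an $r$-element set $X'\subseteq V$ that is a subset or a superset of $X$. The first inequality for a subset, or the second for a superset, gives
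$$|X'\cap R|<r-c=(1-\varepsilon)\varepsilon k.$$
The left side is hypergeometric with mean $\varepsilon k$. Chernoff's bound remains valid without replacement [6], so $f_R(X)\ne f_0(X)$ with probability at most $e^{-\varepsilon^3k/2}$.

Fix the algorithm's random bits and run it on the instance built from $f_0$. Let $\Delta$ be its output. Except with probability $(q+1)e^{-\varepsilon^3k/2}$, the functions $f_R$ and $f_0$ agree on $V\setminus\Delta$ and on the intersection of each query with $V$. In that event, the algorithm also outputs $\Delta$ on the instance built from $f_R$. If $|\Delta|\le(1-\varepsilon)N$, then $f_R(V\setminus\Delta)=f_0(V\setminus\Delta)=1$. By Lemma 1(b), $\Delta$ is not a counterfactual. ∎

**Corollary 1 (Lower Bound on the Ratio).** *Consider two owners with a monotone submodular utility.*

*(a) For fixed $0<\gamma<1$ and $\rho<1/\gamma$, every $\rho$-approximation at margin $\gamma$ makes $2^{\Omega(m)}$ queries in the worst case.*

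*(b) With no assumption on the margin, every algorithm making polynomially many queries has ratio $\Omega(m/\log m)$ against $\mathrm{OPT}$.*

*Proof.* For (a), choose a rational $\varepsilon>0$ with $\gamma<1-3\varepsilon$ and $\rho\gamma<(1-\varepsilon)(1-3\varepsilon)$. Apply Theorem 1 with $k=\lceil\gamma N/(1-3\varepsilon)\rceil$. Then $\mathrm{OPT}_\gamma\le k$, and $\rho k\le(1-\varepsilon)N$ for large $N$. Success probability $2/3$ therefore forces $q=e^{\Omega(N)}$.

For (b), take $\varepsilon=1/5$ and $k=\lceil250\ln(3q+3)\rceil=O(\log m)$. A counterfactual of size at most $4N/5$ is then found with probability at most $1/3$. In both parts, padding $A$ with worthless entries covers the remaining values of $m$. ∎

One might hope to do better when the utility is given explicitly. In a **weighted coverage** utility, each entry covers a listed set of items, and $U(X)$ is the total weight of the items covered by $X$. For these utilities we use the Small Set Expansion Hypothesis (SSEH) [7], only through the following consequence.

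**Fact (Manurangsi [8, Lemma 9]).** *Assume SSEH. For every $\delta>0$, given a bipartite graph with $t$ vertices on each side, it is NP-hard to distinguish whether it contains $K_{(1/2-\delta)t,(1/2-\delta)t}$ or contains no $K_{\delta t,\delta t}$.*

**Theorem 2 (Hardness for Coverage).** *Assume SSEH, and fix $0<\gamma<1$ and $\rho<1/\gamma$. It is NP-hard to find a counterfactual of size at most $\rho\cdot\mathrm{OPT}_\gamma$, even for two owners with an explicit weighted coverage utility.*

*Proof.* Consider a bipartite graph with sides $V$ and $W$. Write $\mu(\cdot)$ for the size of a set as a fraction of its side. A *hole* is a pair $X\subseteq V$, $Y\subseteq W$ with no edge between them. Call $p\in(0,1)$ *hard* if, for every $\delta>0$, it is NP-hard to distinguish these cases:

- **Yes:** some hole has $\mu(X)\ge1-p-\delta$ and $\mu(Y)\ge p-\delta$.
- **No:** no hole has both $\mu(X)\ge\delta$ and $\mu(Y)\ge\delta$.

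Taking bipartite complements in the Fact shows that $1/2$ is hard. Exchanging the sides shows that $1-p$ is hard whenever $p$ is.

Next, let $p$ and $p'$ be hard. We show that $pp'$ is hard. Take $\delta<\min\{p,p'\}$ and apply both reductions to the same SAT instance, obtaining graphs on $(V,W)$ and $(V',W')$. Form a graph on $(V\times V',W\times W')$ by joining $(v,v')$ to $(w,w')$ when both $vw$ and $v'w'$ are edges.

In the Yes case, let $(X,Y)$ and $(X',Y')$ be the two holes. The set $Y\times Y'$ has measure at least $pp'-2\delta$. Its neighbors lie in $(V\setminus X)\times(V'\setminus X')$, which has measure at most $pp'+3\delta$.

In the No case, take a set of measure at least $2\delta$ on each side of the product. In each set, at least a $\delta$ fraction of the first coordinates have a fiber of measure at least $\delta$. The first graph has an edge between two such coordinates, and the second graph has an edge between their fibers. Thus the two sets do not form a hole.

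This proves that $pp'$ is hard, with $3\delta$ in place of $\delta$. Starting from $1/2$, the operations $p\mapsto p/2$ and $p\mapsto1-p$ generate all dyadic rationals in $(0,1)$, so all of them are hard.

Choose a dyadic $p\in(\gamma,1)$ with $\rho p<1$. Then choose a rational $\delta>0$ such that
$$\frac{p-3\delta}{1+2\delta}\ge\gamma\qquad\text{and}\qquad\rho(p+\delta)\le1-\delta.$$
Given a graph, let $f(X)$ be the fraction of $W$ that has a neighbor in $X$. In the No case, $f(X)>1-\delta$ whenever $\mu(X)\ge\delta$. We may therefore answer Yes if $f(V)<1-\delta$. Otherwise apply Lemma 1. The resulting utility is a weighted coverage function, in which $y$ covers $W$ and each entry of $Z$ covers an item of its own.

In the Yes case, let $(X,Y)$ be the hole. The set $V\setminus X$ has at most $(p+\delta)N$ entries and, by Lemma 1(a), margin at least $\gamma$. Hence $\rho\cdot\mathrm{OPT}_\gamma\le(1-\delta)N$. In the No case, Lemma 1(b) rules out every counterfactual of size at most $(1-\delta)N$. The size of the returned counterfactual thus distinguishes the two cases. ∎

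## 3 A Matching Approximation Method

In this section we develop SV-Chain, which attains the ratio $1/\gamma$. We first assume that $F$ can be evaluated exactly, and remove this assumption in Section 3.5.

### 3.1 The SV-Chain Algorithm: the Framework

To accommodate sampling error later, we allow a required lead $\tau\ge0$. The original problem has $\tau=0$. Scale $F$ and $\tau$ so that $T+\tau=1$, and for $X\subseteq A$ put
$$P(X)=F(B\cup X),\qquad Q(X)=F(A\setminus X)+\tau.$$
We say that $X$ **wins** if $P(X)>Q(X)$, that is, if $g(X)>\tau$. Both functions are submodular, $P$ is nondecreasing, and $Q$ is nonincreasing. Since $F$ is subadditive,
$$P(X)\le1,\qquad Q(X)\ge0,\qquad P(X)+Q(X)\ge1.\tag{2}$$

Raising $P$ can be done one entry at a time. Lowering $Q$ may require moving a whole group of mutually redundant entries. SV-Chain first builds **seeds** from such groups and then completes each seed greedily.

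> **Algorithm 1: SV-Chain**
>
> **Input:** $A$, $B$, an oracle for $F$, and $\tau\ge0$.
>
> **Phase 1.** Set $C_0=\emptyset$. For $i=1,2,\dots$, until the chain reaches $A$:
>
> 1. Choose $C_i$ with $C_{i-1}\subsetneq C_i\subseteq A$ to maximize the ratio $\lambda_i=\dfrac{Q(C_{i-1})-Q(C_i)}{|C_i\setminus C_{i-1}|}$.
> 2. Split $C_i\setminus C_{i-1}$ arbitrarily into two parts whose sizes differ by at most one. Name them $X_i,Y_i$ so that $F(X_i)\ge F(Y_i)$, and set $M_i=C_{i-1}\cup X_i$.
>
> **Phase 2.** Start from each seed $X\in\{C_0,C_1,\dots\}\cup\{M_1,M_2,\dots\}$. While $X$ does not win and $X\ne A$, add an entry $x\in A\setminus X$ that maximizes $P(X\cup\{x\})$. The resulting set is the **completion** of the seed.
>
> **Output:** a smallest completion.

### 3.2 Phase 1: Building the Seeds

The sets $C_i$ form the classical chain of parametric submodular minimizers [10, 11]. We prove the properties that we need. Write $\Phi_\lambda(X)=Q(X)+\lambda|X|$.

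**Lemma 2 (Chain).** *Both $C_{i-1}$ and $C_i$ minimize $\Phi_{\lambda_i}$ over all subsets of $A$. The chain can be computed in polynomial time.*

*Proof.* We use induction on $i$. Put $C=C_{i-1}$ and $\Phi=\Phi_{\lambda_i}$. By the choice of $C_i$, we have $\Phi(Y)\ge\Phi(C)$ for all $Y\supseteq C$, with equality at $C_i$.

The same inequality holds for $Y\subseteq C$. This is trivial for $i=1$. For $i>1$, the set $C$ minimizes $\Phi_{\lambda_{i-1}}$. Comparing it with $C_i$ gives $\lambda_i\le\lambda_{i-1}$, and comparing it with $Y$ gives
$$Q(Y)-Q(C)\ge\lambda_{i-1}|C\setminus Y|\ge\lambda_i|C\setminus Y|.$$
For arbitrary $Y$, submodularity now yields $\Phi(Y)\ge\Phi(Y\cup C)+\Phi(Y\cap C)-\Phi(C)\ge\Phi(C)$.

To compute $C_i$, start with $X=A$. Let $\lambda$ be the ratio of $X$, and minimize the submodular function $\Phi_\lambda$ over supersets of $C$, which takes polynomial time [9]. If the minimum is $\Phi_\lambda(C)$, then $X$ has the maximum ratio. Otherwise the minimizer $Y$ has a larger ratio, so replace $X$ by $Y$ and repeat.

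The first replacement reduces $|X|$ because $X=A$. In later ones, $\Phi_\lambda(Y)<\Phi_\lambda(X)$, while $\Phi_{\lambda'}(X)\le\Phi_{\lambda'}(Y)$ for the previous ratio $\lambda'<\lambda$. These inequalities imply $|Y|<|X|$. Hence there are at most $m$ replacements for each of at most $m$ chain sets. ∎

The chain may jump from a set that is too weak to one that is too large. The seed $M_i$ handles this case, using the fact that one function $F$ evaluates both owners.

**Lemma 3 (Halving).** *We have $|M_i|\le(|C_{i-1}|+|C_i|+1)/2$ and $Q(M_i)-P(M_i)\le Q(C_i)$.*

*Proof.* The size bound follows from the split. Since $A\setminus M_i=(A\setminus C_i)\cup Y_i$, subadditivity and monotonicity give
$$Q(M_i)\le Q(C_i)+F(Y_i)\le Q(C_i)+F(X_i)\le Q(C_i)+P(M_i).\qquad∎$$

### 3.3 Phase 2: Completing a Seed

For the analysis, fix any nonempty winning set $\Delta^*$. Then $A$ wins, so every completion wins. Put
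$$k=|\Delta^*|,\qquad\rho=\frac1{P(\Delta^*)-Q(\Delta^*)},\qquad s(X)=P(\Delta^*)-Q(X).$$
We call $s(X)$ the **slack** of $X$. By (2), $\rho\ge1$ and
$$Q(X)\le1-s(X).\tag{3}$$

**Lemma 4 (Greedy Completion).** *Suppose that $s(X)>0$ and $Q(X)-P(X)\le(w-1)s(X)$ for some $w\ge1$. Then completing $X$ adds at most $k\ln w+1$ entries.*

*Proof.* We follow the usual greedy analysis [12]. Let $Y$ be the current set, and consider the gap $P(\Delta^*)-P(Y)$. Initially it equals $s(X)+Q(X)-P(X)\le w\,s(X)$. As long as $Y$ does not win, $P(Y)\le Q(Y)\le Q(X)$, so the gap is at least $s(X)$.

By monotonicity and submodularity, some entry of $\Delta^*\setminus Y$ closes at least a $1/k$ fraction of the gap. If the set does not win after $t$ steps, then $s(X)\le e^{-t/k}w\,s(X)$. Hence $t\le k\ln w$. ∎

**Lemma 5 (Seeds with Large Slack).** *Suppose that $X$ does not win and $|X|/k\le2\rho\,s(X)-1$. Then its completion has at most $\rho k+1$ entries.*

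*Proof.* Write $s=s(X)$. The hypothesis gives $s\ge1/(2\rho)$. Since $X$ does not win, (2) gives $Q(X)\ge1/2$, and so $s\le1/2$ by (3). Moreover,
$$Q(X)-P(X)\le2Q(X)-1\le1-2s.$$
Lemma 4 therefore applies with $w=(1-s)/s$. The completion has at most $k\,\phi(s)+1$ entries, where
$$\phi(s)=2\rho s-1+\ln\frac{1-s}s.$$
On $[1/(2\rho),1/2]$ we have $\phi''(s)=s^{-2}-(1-s)^{-2}\ge0$, so $\phi$ is largest at an endpoint. The endpoint values are $\ln(2\rho-1)$ and $\rho-1$, and both are at most $\rho$. ∎

### 3.4 The Approximation Guarantee

**Theorem 3 (Guarantee of SV-Chain).** *Let $F$ be any monotone submodular function with $F(\emptyset)=0$, and let $\tau\ge0$. Given an oracle for $F$, SV-Chain runs in deterministic polynomial time. For every nonempty $\Delta^*\subseteq A$ with $g(\Delta^*)>\tau$, its output $\Delta$ satisfies $g(\Delta)>\tau$ and*
$$|\Delta|\le\frac{T+\tau}{g(\Delta^*)-\tau}\,|\Delta^*|+\frac32.$$
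*In particular, with $F$ from (1) and $\tau=0$, it returns a counterfactual of size at most $\mathrm{OPT}_\gamma/\gamma+3/2$, simultaneously for all $0<\gamma\le1$.*

*Proof.* There are at most $2m+1$ seeds, and each completion takes $O(m^2)$ evaluations. With Lemma 2, this gives the running time. In the notation of Section 3.3, it remains to find a completion of size at most $\rho k+3/2$.

Choose $i$ with $|C_{i-1}|<k\le|C_i|$, and put
$$\ell=|C_{i-1}|/k<1,\qquad h=|C_i|/k\ge1,\qquad\nu=\rho k\lambda_i.$$
By Lemma 2, $\Phi_{\lambda_i}$ is no larger at $C_{i-1}$ or $C_i$ than at $\Delta^*$. Since $s(\Delta^*)=1/\rho$, this says that
$$\rho\,s(C_{i-1})\ge1-\nu(1-\ell),\qquad\rho\,s(C_i)\ge1+\nu(h-1).\tag{4}$$

*Case 1: $\nu\le1/2$.* By (4), $\ell\le2\rho\,s(C_{i-1})-1$. Either $C_{i-1}$ already wins and has fewer than $k\le\rho k$ entries, or Lemma 5 applies to it.

*Case 2: $\nu>1/2$ and $h\le\rho$.* By (4), $h\le2\rho\,s(C_i)-1$. Either $C_i$ already wins and has at most $\rho k$ entries, or Lemma 5 applies to it.

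*Case 3: $\nu>1/2$ and $h>\rho$.* We use the seed $M_i$. Put
$$d=\rho-1-\nu(h-1),\qquad\xi=1-\nu(1-\ell).$$
By (2), (3) and (4), $0\le\rho\,Q(C_i)\le d$. Thus $\nu(h-1)\le\rho-1<h-1$, which gives $\nu<1$ and $\xi>0$. Lemma 3 and (4) show that
$$Q(M_i)-P(M_i)\le d/\rho,\qquad s(M_i)\ge s(C_{i-1})\ge\xi/\rho.$$
Lemma 4 applies with $w=1+d/\xi$. The completion of $M_i$ therefore has size at most
$$k\Big(\frac{h+\ell}2+\ln w\Big)+\frac32.\tag{5}$$

Expanding the identity $d=(w-1)\xi$ gives
$$\rho=\nu h+(1-\nu)w+\nu\ell(w-1).$$
Since $\rho<h$ and $\nu<1$, we must have $w<h$. The right side is then increasing as a function of $\nu$, and replacing $\nu$ by $1/2$ yields
$$\rho\ge\frac{h+w+\ell(w-1)}2=\frac{h+\ell}2+(1-\ell)\,\frac w2+\ell\,(w-1).$$
Both $w/2$ and $w-1$ are at least $\ln w$. Hence $\rho\ge(h+\ell)/2+\ln w$, and (5) is at most $\rho k+3/2$. ∎

### 3.5 Handling Many Data Owners

Evaluating (1) exactly takes $O(2^n)$ queries, which is polynomial when $n=O(\log m)$. For larger $n$, we draw one sample of coalitions and use it throughout the run. Reusing the sample keeps the estimate submodular.

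**Corollary 2 (Any Number of Owners).** *Let $U$ be monotone and submodular, and let $\gamma,\varepsilon\in(0,1]$. In time polynomial in $n$, $|\mathbb D|$, $1/\gamma$ and $1/\varepsilon$, one can find with probability at least $2/3$ a counterfactual of size at most $(1+\varepsilon)\mathrm{OPT}_\gamma/\gamma+3/2$. For fixed $\gamma$ and $\rho>1/\gamma$, there is a polynomial-time $\rho$-approximation at margin $\gamma$.*

*Proof.* Put $u=U(A\cup B)$, $\eta=\varepsilon\gamma/11$ and $\theta=\eta u/(n-1)$. The term $\mathcal S=\emptyset$ in (1) gives $T\ge u/(n-1)$, so $\theta\le\eta T$.

Draw $J$ independent coalitions with the weights in (1), by choosing a uniform size and then a uniform coalition of that size. Let $\widehat F(X)$ be the sample average of $U(D_{\mathcal S}\cup X)-U(D_{\mathcal S})$. Then $\widehat F$ is monotone and submodular, $\widehat F(\emptyset)=0$, and each sampled term lies in $[0,u]$.

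At most $2^{m+1}$ sets have the form $A\setminus\Delta$ or $B\cup\Delta$. By Hoeffding's inequality and a union bound, $J=O(mn^2/\eta^2)$ samples give $|\widehat F-F|\le\theta$ on all of them with probability at least $2/3$. Assume that this holds.

Run SV-Chain on $\widehat F$ with $\tau=2\theta$. Every winning set is a true counterfactual. A set attaining $\mathrm{OPT}_\gamma$ has an estimated lead that exceeds $\tau$ by at least $(\gamma-4\eta)T>0$. Also, $\widehat F(A\cup B)+\tau\le(1+3\eta)T$. The factor in Theorem 3 is therefore at most
$$\frac{1+3\eta}{\gamma-4\eta}\le\frac{1+\varepsilon}\gamma.$$

For the last claim, choose $\varepsilon$ with $(1+\varepsilon)/\gamma<\rho$. The additive $3/2$ is absorbed once $\mathrm{OPT}_\gamma$ exceeds a constant $k_0$. To cover the other case, also test all sets of at most $k_0$ entries under $\widehat F$, and return the smallest winning set found. ∎

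## 4 Case Studies

We examine two constructed instances. The first shows why entries must be moved in groups, and the second shows why a large margin alone does not suffice.

### 4.1 Case Study 1: SV-Exp and Redundant Entries

In each round, SV-Exp [1] moves the entry with the largest *power*, which is the value of $g$ after that move. We grant it exact powers, so that sampling error plays no role.

**Proposition 1.** *For every $m\ge4$ and $0<\eta<1/4$, there is a two-owner weighted coverage instance in which a transfer of two entries has margin $1-2\eta$. On this instance SV-Chain returns two entries, while SV-Exp with exact powers must move more than $(m-2)/2$ entries to reverse the order.*

*Proof.* Let $A=\{x_1,x_2\}\cup Z$ with $|Z|=m-2$, let $B=\{y\}$, and define
$$U(X)=(1-\eta)\,\mathbf 1\big[X\cap\{x_1,x_2,y\}\ne\emptyset\big]+\eta\,\frac{|X\cap Z|}{|Z|}.$$
Then $T=1$ and
$$g(\Delta)=(1-\eta)\,\mathbf 1\big[\{x_1,x_2\}\subseteq\Delta\big]+\eta\Big(\frac{2|\Delta\cap Z|}{|Z|}-1\Big).$$
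The pair $\{x_1,x_2\}$ has margin $1-2\eta$, and no single entry is a counterfactual. Since $(1-\eta)/2>\eta/|Z|$, this pair is the seed $C_1$ of SV-Chain.

Moving only one of $x_1,x_2$ leaves $g$ unchanged, whereas moving an entry of $Z$ increases it. SV-Exp therefore keeps choosing entries of $Z$, and $g$ becomes positive only after more than half of $Z$ has moved. ∎

Here the large output of SV-Exp suggests that the lead of $A$ is hard to overturn, although two entries overturn it decisively.

### 4.2 Case Study 2: Subadditive Utilities

A utility is **subadditive** if $U(X\cup Y)\le U(X)+U(Y)$ for all $X$ and $Y$. Under this weaker condition, no fixed margin below 1 permits a constant ratio.

**Proposition 2.** *Fix $0<\gamma<1$. For two owners with a monotone subadditive utility, every algorithm making polynomially many queries has ratio $\Omega(m/\log m)$ at margin $\gamma$.*

*Proof.* Put $a=(1-\gamma)/5$ and $B=\emptyset$, and let $R$ be a uniformly random $k$-element subset of $A$. Write $\alpha(X)=|X|/m$ and $\beta(X)=|X\cap R|/k$. Set $U_0(\emptyset)=U_R(\emptyset)=0$, and for nonempty $X$ define
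$$U_0(X)=3a+\alpha(X),\qquad U_R(X)=3a+\operatorname{median}\{\beta(X)-a,\ \alpha(X),\ \beta(X)+a\}.$$
The function $U_R$ is monotone, and $\beta+2a\le U_R\le\beta+4a$ on nonempty sets. For nonempty $X$ and $Y$, it follows that
$$U_R(X\cup Y)\le\beta(X)+\beta(Y)+4a\le U_R(X)+U_R(Y).$$
Thus $U_R$ is subadditive. The margin of $R$ is at least $(1-2a)/(1+3a)\ge\gamma$.

For fixed $X$, the two utilities differ only if $|\alpha(X)-\beta(X)|>a$. This has probability at most $2e^{-2a^2k}$ [6]. Under $U_0$, no counterfactual has size at most $m/2$.

Argue as in Theorem 1, treating the output and its complement as two extra queries. An algorithm making $q$ queries finds a counterfactual of size at most $m/2$ for $U_R$ with probability at most $2(q+2)e^{-2a^2k}$. For polynomial $q$, some $k=O(\log m)$ makes this less than $1/3$. ∎

## 5 Related Work

The closest work is that of Si and Pei [1], to whom the problem, its NP-hardness and SV-Exp are due. Their differential formula adapts a lemma of Jia et al. [3]. For counterfactuals of model predictions, Blanc et al. [18] give nearly tight query bounds for monotone classifiers in terms of sensitivity. Artelt et al. [19] study computational hardness, and Bassan et al. [20] use submodularity and supermodularity to approximate smallest feature explanations. These works do not concern transfers between data owners.

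Our tools come from submodular optimization. The greedy analysis is that of Nemhauser et al. [12]. The chain of minimizers goes back to Fujishige [10], and Nagano et al. [11] apply it to size-constrained minimization. Burch et al. [13], Hayrapetyan et al. [14], and Chestnut and Zenklusen [15] use Lagrangian solutions to obtain bicriteria guarantees for cut and interdiction problems. That approach handles the giver's loss in isolation. Our contribution is the halved seed and the joint analysis, which accounts for the recipient's gain at no cost in the ratio.

Up to an additive constant, $g$ is the sum of a monotone submodular function and a monotone supermodular function. Bai and Bilmes [16] maximize such sums with guarantees that depend on curvature. Those guarantees vanish at full supermodular curvature, which already occurs in Proposition 1.

On the hardness side, the functions in Theorem 1 are a reparametrization of those of Svitkina and Fleischer [5, Section 4]. Theorem 2 starts from the biclique gap of Manurangsi [8]. Proposition 2 hides a set inside a band of tolerance, an idea also used by Horel and Singer [17].

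## 6 Limitations and Extensions

Our guarantee compares a transfer of any positive margin with the best transfer of margin $\gamma$. Corollary 1(b) shows that a constant ratio against $\mathrm{OPT}$ itself is impossible with polynomially many queries. If the output must have margin greater than some $\sigma\in(0,\gamma)$, Theorem 3 with $\tau=\sigma T$ gives the factor $(1+\sigma)/(\gamma-\sigma)$. We have not determined the best factor for $\sigma>0$.

The test-loss utilities in the experiments of [1] need not be submodular, so our upper bound does not automatically cover them. SV-Chain also calls submodular minimization repeatedly, and we have not evaluated its practical cost. Theorem 2 depends on SSEH, while all our other results are unconditional.

## 7 Conclusion

For monotone submodular utilities and each fixed margin $0<\gamma<1$, the approximation threshold for counterfactual explanations of the Shapley value is $1/\gamma$. Every larger ratio is achievable in randomized polynomial time for any number of owners, and every smaller ratio needs exponentially many queries with two owners. It remains to find the threshold when the output must retain a prescribed margin, and to attain the optimal ratio with fewer utility evaluations.
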